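\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{remark}
\newtheorem{Rk}[Th]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\D}{\mathrm D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the deterministic equivalent for deformed GUE matrices with a variance profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the sum of an $N\times N$ GUE matrix with a variance profile bounded by $\gamma^2$ and a deterministic Hermitian matrix. Bigot and Male gave explicit deviation bounds between the diagonal of its resolvent and the solution of a fixed point equation. Their bounds hold for diagonal spectral parameters whose imaginary part is at least of order $\gamma N^{-1/5}$, or $\gamma N^{-1/4}$ if the deformation is diagonal. We give a short, self-contained proof of both cases, with slightly better constants. Existence, uniqueness, analyticity and stability of the solution all follow from one comparison lemma, whose proof is two applications of the Cauchy--Schwarz inequality. The probabilistic estimates are derived directly from Gaussian integration by parts.
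\end{abstract}

\noindent\emph{Keywords:} Deformed random matrix, Variance profile, Deterministic equivalent, Operator-valued Stieltjes transform, Dyson equation.

\tableofcontents

\section{Introduction}

We describe the model, state the theorem, and explain what is simplified in its proof.

\subsection{Aim of the article}

The dimension $N\geq1$ is fixed and is mostly omitted from the notation. Let $(x_{ij})$ be an $N\times N$ Hermitian matrix whose entries on and below the diagonal are independent. They are standard real Gaussian variables for $i=j$, and standard complex Gaussian variables ($\E x_{ij}^2=0$, $\E|x_{ij}|^2=1$) for $i>j$. Given numbers $\gamma_{ij}=\gamma_{ji}\geq0$ and a deterministic Hermitian matrix $Y$, set
\[
X=\Big(\gamma_{ij}\frac{x_{ij}}{\sqrt N}\Big)_{i,j},\qquad H=X+Y,\qquad s_{ij}=\frac{\gamma_{ij}^2}N,\qquad \gamma=\max_{i,j}\gamma_{ij}.
\]
We leave aside the non-random case $\gamma=0$. Nothing else is assumed about the profile or about $Y$.

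Bigot and Male \cite[Theorem 1.1]{BM} constructed a deterministic equivalent for the diagonal of $(\Lambda-H)^{-1}$, where $\Lambda$ is a diagonal matrix, and used it to locate outliers. The aim of this article is a simpler proof of their theorem. We do not revisit its applications.

\subsection{Main statements}

The entries of a diagonal matrix $\Lambda$ are written $\Lambda_i$. Let $\D^+$ and $\D^-$ be the sets of diagonal matrices with $\im\Lambda_i>0$, respectively $\im\Lambda_i<0$, for all $i$. We write $\Delta$ for the projection on the diagonal and $\|\cdot\|$ for the operator norm. For $K$ Hermitian, $\Lambda\in\D^+$ and $G$ diagonal, put
\[
G_K(\Lambda)=\Delta\big[(\Lambda-K)^{-1}\big],\qquad \cR(G)=\diag\Big(\sum_{j=1}^N s_{ij}G_j\Big)_{i=1,\dots,N}.
\]

\begin{Th}\label{Th:main}
For every $\Lambda\in\D^+$, the equation
\begin{equation}\label{eq:FP}
G=\Delta\Big[\big(\Lambda-\cR(G)-Y\big)^{-1}\Big]
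\end{equation}
has exactly one solution $G=G^\square(\Lambda)$ in $\D^-$. The map $G^\square:\D^+\to\D^-$ is analytic.

Let $0<\delta<1$, $\Lambda\in\D^+$ and $\eta=\min_i\im\Lambda_i=\|(\im\Lambda)^{-1}\|^{-1}$. Consider the two cases
\begin{enumerate}
\item[\rm(a)] $Y$ is arbitrary, $\ \eta\geq\gamma\big(N(1-\delta)\big)^{-1/5}$, and $\ C_N:=\gamma^3N^{-1}\eta^{-4}$;
\item[\rm(b)] $Y$ is diagonal, $\ \eta\geq\gamma N^{-1/4}(1-\delta)^{-1/6}$, and $\ C_N:=\gamma^4N^{-3/2}\eta^{-5}$.
\end{enumerate}
In either case, for every $d>1$,
\begin{equation}\label{eq:main}
\Pb\bigg(\big\|G_H(\Lambda)-G^\square(\Lambda)\big\|\geq\frac{\sqrt2\,\gamma}{\eta^2}\sqrt{\frac{d\log N}N}+\Big(1+\frac{\gamma^2}{\delta\eta^2}\Big)C_N\bigg)\leq 2N^{1-d}.
\end{equation}
\end{Th}

This contains \cite[Theorem 1.1]{BM}. There, uniqueness is asserted among analytic functions and the probability bound is $4N^{1-d}$. Case (a) is stated there with $2C_N$ in place of $C_N$, under the stronger condition $\eta\geq\gamma\big(2/(N(1-\delta))\big)^{1/5}$.

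\paragraph{What is simplified.} In \cite{BM}, the solution of \eqref{eq:FP} is obtained as a limit of auxiliary random matrix models of growing size. Its analyticity rests on an induction with Schur complements, and its uniqueness and stability rest on analytic continuation in several variables. All of this is replaced by the elementary Lemma \ref{Lem:comp}. On the probabilistic side, Lemma \ref{Lem:conc} replaces two variance computations and a separate concentration argument.

\paragraph{Computation of the deterministic equivalent.} Let $\psi_\Lambda(G)$ denote the right-hand side of \eqref{eq:FP}, and let $\psi_\Lambda^n$ be the $n$-th iterate of $\psi_\Lambda$. The proof also gives a rate for the algorithm used in \cite{BM}.

\begin{Cor}\label{Cor:algo}
Let $\Lambda\in\D^+$ and $\eta=\min_i\im\Lambda_i$. For every diagonal $G$ with $\im G\leq0$ and every $n\geq0$,
\[
\big\|\psi_\Lambda^{n+1}(G)-G^\square(\Lambda)\big\|\leq\frac{\gamma^2}{\eta^2}\Big(\frac{\gamma^2}{\gamma^2+\eta^2}\Big)^n\big\|G-G^\square(\Lambda)\big\|.
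\]
\end{Cor}

\subsection{Organization of the paper}

Section \ref{sec:lit} discusses earlier work and the origin of the ideas we use. Section \ref{sec:org} outlines the argument. The complete proof occupies Sections \ref{sec:sub} to \ref{sec:res}, and it relies on none of the results quoted in Section \ref{sec:lit}.

\section{Related literature and methods}\label{sec:lit}

\subsection{The free probability approach}

Equation \eqref{eq:FP} is the subordination equation of a semicircular variable over the diagonal. The link with variance profiles is due to Shlyakhtenko \cite{Shl}. The proof in \cite{BM} follows Haagerup and Thorbj{\o}rnsen \cite{HT}. We keep two ideas from these papers. The first is that the expected resolvent solves the equation up to a covariance term. The second is that this error can be absorbed into the spectral parameter.

Bandeira, Boedihardjo and van Handel \cite[Theorem 2.8]{BBvH} compare the expected resolvent of any Hermitian Gaussian matrix with that of a free model. They interpolate through matrices of growing size and estimate the contribution of crossings. For the present model their result gives $\|\E G_H(\Lambda)-G^\square(\Lambda)\|\leq\gamma^4N^{-1}\eta^{-5}$ for all $\eta>0$. This is sharper than the deterministic term of \eqref{eq:main} in case (a), but it does not give the order $N^{-3/2}$ of case (b).

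\subsection{The Dyson equation and hyperbolic contraction}

Equation \eqref{eq:FP} is also the diagonal part of a matrix Dyson equation. For local laws based on that equation, at scalar spectral parameters, see \cite{EKS}. Helton, Rashidi Far and Speicher \cite{HRS} proved existence, pointwise uniqueness and convergence of the iteration by means of the Earle--Hamilton theorem. Mai \cite[Theorem 3.1 and Lemma 3.9]{Mai} proves analyticity and, using noncommutative function theory, a Lipschitz bound in the spectral parameter. These results could be substituted for the construction in \cite{BM}. Lemma \ref{Lem:comp} gives what is needed from them by a direct computation.

We compare two matrices of $\D^+$ through the quantity
\begin{equation}\label{eq:rho}
\rho(\Omega,\Omega')=\max_i\frac{|\Omega_i-\Omega_i'|}{\sqrt{\im\Omega_i\,\im\Omega_i'}},
\end{equation}
which comes from the hyperbolic geometry of the half-plane. This idea is not new. Hyperbolic contraction was used for Green functions on graphs and trees in \cite{FHS,KLW}. Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK} used it to solve the vector Dyson equation, which is \eqref{eq:FP} for diagonal $Y$ and scalar $\Lambda$. The function $\rho$ itself is the \emph{stable semi-metric} of Louart and Couillet, see \cite{Lou20}.

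The arguments closest to ours are those of Louart \cite{Lou21} and Chouard \cite[Section 6.3]{Cho} for sample covariance matrices. They too derive a contraction from the imaginary part of a resolvent and the Cauchy--Schwarz inequality. We adapt this mechanism to \eqref{eq:FP} and keep it in the weighted form \eqref{eq:comp2}, with two spectral parameters. That form yields exactly the stability factor of \cite{BM}, which the contraction rate alone does not (Remark \ref{Rk:weight}).

\subsection{Gaussian concentration}

Lemma \ref{Lem:conc} uses the Gaussian covariance representation, which Bobkov, G\"otze and Houdr\'e \cite{BGH} applied to deviation inequalities. Recursions on even moments are familiar from Stein's method \cite{Cha}, and the hyperbolic cosine is used for vector-valued tails in \cite{Pin}.

We treat complex-valued functions directly because of the constant $\sqrt2$ in \eqref{eq:main}. In \cite{BM}, the real concentration inequality is applied to the real and imaginary parts. For a complex $1$-Lipschitz function, a union bound over the two parts gives the tail $4e^{-t^2/4}$, whereas the stated constant requires the exponent $-t^2/2$. Lemma \ref{Lem:conc} provides this exponent.

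\section{Organization of the proofs}\label{sec:org}

For $\eta>0$, let $\D_\eta$ be the set of diagonal matrices $\Lambda$ with $\im\Lambda_i\geq\eta$ for all $i$. Section \ref{sec:sub} shows that $\E G_H(\Lambda)$ solves \eqref{eq:FP} up to an error of norm at most $C_N$. Section \ref{sec:fp}, which is deterministic, constructs $G^\square$ and proves that approximate solutions are close to it.

\begin{Lem}[Stability]\label{Lem:stab}
Let $\Lambda\in\D_\eta$, $G\in\D^-$ and $0<\delta<1$. Suppose that $\|G-\psi_\Lambda(G)\|\leq C$, where $\gamma^2C\leq(1-\delta)\eta$. Then
\[
\big\|G-G^\square(\Lambda)\big\|\leq\Big(1+\frac{\gamma^2}{\delta\eta^2}\Big)C.
\]
\end{Lem}

Section \ref{sec:res} concludes with a union bound over the diagonal entries.

\section{The approximate subordination property}\label{sec:sub}

\subsection{Notation and preliminaries}

We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\im M=(M-M^*)/(2\mathbf i)$. Let $K$ be Hermitian and $\Omega\in\D_\eta$. For a unit vector $u$ we have $\|(\Omega-K)u\|_2\geq\im\big(u^*(\Omega-K)u\big)\geq\eta$. Hence $M=(\Omega-K)^{-1}$ exists, and
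\begin{equation}\label{eq:ward}
\|M\|\leq\eta^{-1},\qquad -\im M=M(\im\Omega)M^*=M^*(\im\Omega)M.
\end{equation}
The equalities are the resolvent identity for $M^*-M$. They show that $G_K(\Omega)\in\D^-$. Since $0\leq s_{ij}\leq\gamma^2/N$, we also have
\begin{equation}\label{eq:R}
\|\cR(G)\|\leq\gamma^2\|G\|,\qquad \Lambda-\cR(G)\in\D_\eta\quad\text{if }\Lambda\in\D_\eta\text{ and }\im G\leq0.
\end{equation}

Write $X=\sum_\alpha\xi_\alpha F_\alpha$, where the $F_\alpha$ are deterministic Hermitian matrices and $\xi=(\xi_\alpha)$ is a standard real Gaussian vector. Since $\E[X_{ij}X_{kl}]$ equals $s_{ij}$ if $(k,l)=(j,i)$ and vanishes otherwise, every deterministic matrix $B$ satisfies
\begin{align}
\sum_\alpha F_\alpha BF_\alpha&=\E[XBX]=\cR(\Delta B),\label{eq:cov1}\\
\sum_\alpha|\Tr(F_\alpha B)|^2&=\E|\Tr(XB)|^2=\sum_{i,j}s_{ij}|B_{ji}|^2\leq\frac{\gamma^2}N\|B\|_F^2.\label{eq:cov2}
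\end{align}

For the rest of this section, fix $\Lambda\in\D_\eta$ and put $A=(\Lambda-H)^{-1}$. With $\partial_\alpha=\partial/\partial\xi_\alpha$ we have $\partial_\alpha A=AF_\alpha A$. So $A$ and all its derivatives are bounded functions of $\xi$. This justifies each use below of the integration by parts formula $\E[\xi_\alpha f(\xi)]=\E[\partial_\alpha f(\xi)]$.

\begin{Lem}\label{Lem:conc}
Let $B$ be a deterministic matrix, and set
\[
Z=\Tr(BA)-\E\Tr(BA),\qquad L=\frac{\gamma\|B\|_F}{\sqrt N\,\eta^2}.
\]
Then $\E|Z|^2\leq L^2$. If $B\neq0$, then $\Pb(|Z|\geq tL)\leq2e^{-t^2/2}$ for all $t\geq0$.
\end{Lem}

\begin{proof}
Since $\partial_\alpha Z=\Tr(F_\alpha ABA)$ and $\|ABA\|_F\leq\eta^{-2}\|B\|_F$, the bound \eqref{eq:cov2} gives $\|\nabla Z\|_2\leq L$. Fix $k\geq1$ and let $h=Z^{k-1}\overline Z^{\,k}$. By the product rule, $\|\nabla h\|_2\leq(2k-1)L|Z|^{2k-2}$.

Let $\xi'$ be an independent copy of $\xi$. The vectors $\xi^\theta=\xi\cos\theta+\xi'\sin\theta$ and $\zeta^\theta=\frac{d}{d\theta}\xi^\theta$ are independent standard Gaussian vectors, and $\xi=\xi^\theta\cos\theta-\zeta^\theta\sin\theta$. Integration by parts in $\zeta^\theta$ gives
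\[
\frac d{d\theta}\E\big[Z(\xi^\theta)h(\xi)\big]
=\sum_\alpha\E\big[\zeta^\theta_\alpha\,\partial_\alpha Z(\xi^\theta)\,h(\xi)\big]
=-\sin\theta\sum_\alpha\E\big[\partial_\alpha Z(\xi^\theta)\,\partial_\alpha h(\xi)\big].
\]
The expectation on the left equals $\E|Z|^{2k}$ at $\theta=0$ and vanishes at $\theta=\pi/2$. Therefore
\[
\E|Z|^{2k}\leq L\,\E\|\nabla h\|_2\leq(2k-1)L^2\,\E|Z|^{2k-2}.
\]
The case $k=1$ is the variance bound. By induction, the even moments of $|Z|/L$ are at most those of a standard real Gaussian variable, so $\E\cosh(t|Z|/L)\leq e^{t^2/2}$. Markov's inequality gives $\Pb(|Z|\geq tL)\leq e^{t^2/2}/\cosh(t^2)\leq2e^{-t^2/2}$.
\end{proof}

\subsection{The Master equality and inequality}

\begin{Lem}\label{Lem:master}
Let $\Lambda\in\D_\eta$ and $G=\E G_H(\Lambda)\in\D^-$. Then $\|G-\psi_\Lambda(G)\|\leq\gamma^3N^{-1}\eta^{-4}$. If $Y$ is diagonal, then also $\|G-\psi_\Lambda(G)\|\leq\gamma^4N^{-3/2}\eta^{-5}$.
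\end{Lem}

\begin{proof}
Put $\Omega=\Lambda-\cR(G)\in\D_\eta$ and $V=\cR(\Delta A)-\cR(G)$, a centered diagonal matrix. Integration by parts and \eqref{eq:cov1} give
\[
\E[XA]=\sum_\alpha\E[F_\alpha AF_\alpha A]=\E[\cR(\Delta A)A]=\cR(G)\,\E A+\cE,\qquad \cE:=\E[VA].
\]
Taking expectations in $(\Lambda-Y)A=\I+XA$, we get $(\Omega-Y)\E A=\I+\cE$. Hence
\begin{equation}\label{eq:master}
G-\psi_\Lambda(G)=\Delta\big[(\Omega-Y)^{-1}\cE\big].
\end{equation}

Apply Lemma \ref{Lem:conc} to $B=\diag(s_{i1},\dots,s_{iN})$, for which $\|B\|_F\leq\gamma^2/\sqrt N$. It gives $\E|V_i|^2\leq\sigma^2$, where $\sigma=\gamma^3N^{-1}\eta^{-2}$. For unit vectors $u$ and $w$ it follows that
\[
|u^*\cE w|\leq\eta^{-1}\,\E\|V^*u\|_2\leq\eta^{-1}\Big(\sum_i|u_i|^2\,\E|V_i|^2\Big)^{1/2}\leq\sigma/\eta.
\]
So \eqref{eq:master} has norm at most $\sigma/\eta^2$, which is the first claim.

If $Y$ is diagonal, the entries of \eqref{eq:master} are $\cE_{ii}/(\Omega_i-Y_{ii})$. Since $V_i$ is centered, the Cauchy--Schwarz inequality and Lemma \ref{Lem:conc} with $B=e_ie_i^*$ give
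\[
|\cE_{ii}|=\big|\E\big[V_i(A_{ii}-\E A_{ii})\big]\big|\leq\sigma\,\frac{\gamma}{\sqrt N\,\eta^2}.
\]
As $|\Omega_i-Y_{ii}|\geq\eta$, the second claim follows.
\end{proof}

\section{The fixed point equation}\label{sec:fp}

\subsection{Fixed point formulation}

In the variable $\Omega=\Lambda-\cR(G)$, the map $\psi_\Lambda$ becomes
\[
T_\Lambda(\Omega)=\Lambda-\cR\big(G_Y(\Omega)\big).
\]
If $\Lambda\in\D_\eta$, then $T_\Lambda$ maps $\D_\eta$ into itself by \eqref{eq:R}. The next lemma is the main step. It uses the function $\rho$ of \eqref{eq:rho}, for which we never need a triangle inequality.

\begin{Lem}[Comparison]\label{Lem:comp}
Let $\eta>0$ and $\Lambda,\Lambda',\Omega,\Omega'\in\D_\eta$. Then
\begin{equation}\label{eq:comp1}
\big\|G_Y(\Omega)-G_Y(\Omega')\big\|\leq\eta^{-1}\rho(\Omega,\Omega'),
\end{equation}
and there is a number $p\in[0,\gamma^2/\eta]$ such that
\begin{equation}\label{eq:comp2}
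(\eta+p)\,\rho\big(T_\Lambda(\Omega),T_{\Lambda'}(\Omega')\big)\leq\|\Lambda-\Lambda'\|+p\,\rho(\Omega,\Omega').
\end{equation}
\end{Lem}

\begin{proof}
Put $r=\rho(\Omega,\Omega')$, $M=(\Omega-Y)^{-1}$ and $M'=(\Omega'-Y)^{-1}$. By \eqref{eq:ward}, the numbers
\[
v_j=-\im M_{jj}=\sum_k|M_{jk}|^2\im\Omega_k,\qquad v_j'=-\im M'_{jj}=\sum_k|M'_{kj}|^2\im\Omega'_k
\]
lie in $(0,1/\eta]$. Since $M-M'=M(\Omega'-\Omega)M'$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:entry}
|M_{jj}-M'_{jj}|\leq r\sum_k|M_{jk}|\,|M'_{kj}|\sqrt{\im\Omega_k\,\im\Omega_k'}\leq r\sqrt{v_jv_j'}.
\end{equation}
This proves \eqref{eq:comp1}.

Let $W=T_\Lambda(\Omega)$ and $W'=T_{\Lambda'}(\Omega')$. Choose an index $i$ attaining the maximum in $\rho(W,W')$, and set $p=\sum_js_{ij}\sqrt{v_jv_j'}\leq\gamma^2/\eta$. By \eqref{eq:entry},
\[
|W_i-W_i'|\leq\|\Lambda-\Lambda'\|+pr.
\]
By the Cauchy--Schwarz inequality again,
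\[
\sqrt{\im W_i\,\im W_i'}\geq\Big(\eta+\sum_js_{ij}v_j\Big)^{1/2}\Big(\eta+\sum_js_{ij}v_j'\Big)^{1/2}\geq\eta+p.
\]
Dividing the first bound by the second gives \eqref{eq:comp2}.
\end{proof}

\subsection{The deterministic equivalent}\label{sec:exist}

We prove the first assertion of Theorem \ref{Th:main}, together with Corollary \ref{Cor:algo}. Let $\Lambda\in\D_\eta$. By \eqref{eq:comp2} with $\Lambda'=\Lambda$, the map $T_\Lambda$ multiplies $\rho$ by at most
\[
\frac p{\eta+p}\leq q:=\frac{\gamma^2}{\gamma^2+\eta^2}<1.
\]
Let $G,G'$ be diagonal with $\im G\leq0$ and $\im G'\leq0$. We have $\psi_\Lambda^{n+1}(G)=G_Y\big(T_\Lambda^n(\Lambda-\cR(G))\big)$, and \eqref{eq:R} gives $\rho\big(\Lambda-\cR(G),\Lambda-\cR(G')\big)\leq\gamma^2\|G-G'\|/\eta$. So \eqref{eq:comp1} yields
\begin{equation}\label{eq:iter}
\big\|\psi_\Lambda^{n+1}(G)-\psi_\Lambda^{n+1}(G')\big\|\leq\frac{\gamma^2}{\eta^2}\,q^n\,\|G-G'\|,\qquad n\geq0.
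\end{equation}
In particular, $\psi_\Lambda$ has at most one fixed point in $\D^-$.

Now take $G=0$ and $G'=\psi_\Lambda(0)$, so that $\|G-G'\|\leq1/\eta$. By \eqref{eq:iter}, the analytic maps $\Lambda\mapsto\psi_\Lambda^n(0)$ converge uniformly on every $\D_\eta$. Their limit $G^\square$ is therefore analytic on $\D^+$, and $\im G^\square\leq0$. By continuity $G^\square(\Lambda)=\psi_\Lambda(G^\square(\Lambda))$, and this matrix lies in $\D^-$ because it is a value of $G_Y$. Finally, Corollary \ref{Cor:algo} is \eqref{eq:iter} with $G'=G^\square(\Lambda)$. \qed

\subsection{Stability and proof of Lemma \ref{Lem:stab}}

Put $\Theta=G-\psi_\Lambda(G)$ and
\[
\Omega=\Lambda-\cR(G),\qquad\Omega^\square=\Lambda-\cR\big(G^\square(\Lambda)\big),\qquad\Lambda'=\Lambda-\cR(\Theta).
\]
Then $\Omega$ and $\Omega^\square$ lie in $\D_\eta$. Also $\|\Lambda-\Lambda'\|\leq\gamma^2C\leq(1-\delta)\eta$, so $\Lambda'\in\D_{\delta\eta}$. We have $T_\Lambda(\Omega^\square)=\Omega^\square$, and $T_{\Lambda'}(\Omega)=\Omega$ because $\Theta+G_Y(\Omega)=G$. Thus \eqref{eq:comp2}, applied with $\delta\eta$ in place of $\eta$, gives
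\[
(\delta\eta+p)\,\rho(\Omega^\square,\Omega)\leq\gamma^2C+p\,\rho(\Omega^\square,\Omega).
\]
The terms containing $p$ cancel, so $\rho(\Omega^\square,\Omega)\leq\gamma^2C/(\delta\eta)$. Since $\Omega,\Omega^\square\in\D_\eta$, we may apply \eqref{eq:comp1} with $\eta$ itself:
\[
\big\|G-G^\square(\Lambda)\big\|\leq\|\Theta\|+\big\|G_Y(\Omega)-G_Y(\Omega^\square)\big\|\leq C+\frac{\gamma^2C}{\delta\eta^2}.
\]
This proves Lemma \ref{Lem:stab}. \qed

\begin{Rk}\label{Rk:weight}
Summing the geometric series in \eqref{eq:iter} would give the stability factor $1+\gamma^2/\eta^2+\gamma^4/\eta^4$, which is too large for Theorem \ref{Th:main} when $\eta$ is small. The cancellation of $p$ is what removes the last term.
\end{Rk}

\section{Analysis of the resolvent and proof of the main result}\label{sec:res}

It remains to prove \eqref{eq:main}. In both cases (a) and (b), the lower bound on $\eta$ is equivalent to $\gamma^2C_N\leq(1-\delta)\eta$. By Lemma \ref{Lem:master}, we can apply Lemma \ref{Lem:stab} with $G=\E G_H(\Lambda)$ and $C=C_N$:
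\[
\big\|\E G_H(\Lambda)-G^\square(\Lambda)\big\|\leq\Big(1+\frac{\gamma^2}{\delta\eta^2}\Big)C_N.
\]
Next, $\|G_H(\Lambda)-\E G_H(\Lambda)\|=\max_i|A_{ii}-\E A_{ii}|$, where $A=(\Lambda-H)^{-1}$. Apply Lemma \ref{Lem:conc} with $B=e_ie_i^*$ and $t=\sqrt{2d\log N}$, and take a union bound over $i$:
\[
\Pb\bigg(\big\|G_H(\Lambda)-\E G_H(\Lambda)\big\|\geq\frac{\sqrt2\,\gamma}{\eta^2}\sqrt{\frac{d\log N}N}\bigg)\leq2N^{1-d}.
\]
The triangle inequality gives \eqref{eq:main}, and Theorem \ref{Th:main} is proved. \qed

\begin{thebibliography}{99}

\bibitem{AEK} O.~Ajanki, L.~Erd\H{o}s and T.~Kr\"uger, \emph{Quadratic vector equations on complex upper half-plane}, Mem. Amer. Math. Soc., 261 (2019). arXiv:1506.05095.

\bibitem{BBvH} A.~S. Bandeira, M.~T. Boedihardjo and R.~van Handel, \emph{Matrix concentration inequalities and free probability}, Invent. Math., 234 (2023), pp.~419--487. arXiv:2108.06312.

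\bibitem{BM} J.~Bigot and C.~Male, \emph{Freeness over the diagonal and outliers detection in deformed random matrices with a variance profile}, arXiv:1907.07753.

\bibitem{BGH} S.~G. Bobkov, F.~G\"otze and C.~Houdr\'e, \emph{On Gaussian and Bernoulli covariance representations}, Bernoulli, 7 (2001), pp.~439--451.

\bibitem{Cha} S.~Chatterjee, \emph{Stein's method for concentration inequalities}, Probab. Theory Related Fields, 138 (2007), pp.~305--321.

\bibitem{Cho} C.~Chouard, \emph{Quantitative deterministic equivalent of sample covariance matrices with a general dependence structure}, arXiv:2211.13044.

\bibitem{EKS} L.~Erd\H{o}s, T.~Kr\"uger and D.~Schr\"oder, \emph{Random matrices with slow correlation decay}, Forum Math. Sigma, 7 (2019), e8.

\bibitem{FHS} R.~Froese, D.~Hasler and W.~Spitzer, \emph{Transfer matrices, hyperbolic geometry and absolutely continuous spectrum for some discrete Schr\"odinger operators on graphs}, J. Funct. Anal., 230 (2006), pp.~184--221.

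\bibitem{HT} U.~Haagerup and S.~Thorbj{\o}rnsen, \emph{A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group}, Ann. of Math., 162 (2005), pp.~711--775.

\bibitem{HRS} J.~W. Helton, R.~Rashidi Far and R.~Speicher, \emph{Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints}, Int. Math. Res. Not., (2007), rnm086.

\bibitem{KLW} M.~Keller, D.~Lenz and S.~Warzel, \emph{On the spectral theory of trees with finite cone type}, Israel J. Math., 194 (2013), pp.~107--135.

\bibitem{Lou20} C.~Louart, \emph{A concentration of measure framework to study convex problems and other implicit formulation problems in machine learning}, arXiv:2010.09877.

\bibitem{Lou21} C.~Louart, \emph{Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control}, arXiv:2109.02644.

\bibitem{Mai} T.~Mai, \emph{The Dyson equation for $2$-positive maps and H\"older bounds for the L\'evy distance of densities of states}, arXiv:2210.04743.

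\bibitem{Pin} I.~Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach spaces}, Ann. Probab., 22 (1994), pp.~1679--1706.

\bibitem{Shl} D.~Shlyakhtenko, \emph{Random Gaussian band matrices and freeness with amalgamation}, Int. Math. Res. Not., (1996), pp.~1013--1025.

\end{thebibliography}

\end{document}
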